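# A Tight $T^{2/3}$ Lower Bound for Offline-to-Online Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Roughgarden and Wang showed that the randomized $\frac12$-approximation for unconstrained submodular maximization survives the move to online learning, with $O(n)$ value queries per round and $\frac12$-regret $O(n\sqrt T)$. We ask whether this remains true on subclasses of submodular functions that admit better ratios, and show that it does not. For every $\alpha\in(\frac12,1)$ there are convex classes of nonnegative submodular functions that have an $O(n)$-query offline algorithm of expected ratio $\alpha$, but on which polynomially many queries per round force $\alpha$-regret $T^{2/3-o(1)}$.

The worst-case regret depends on the kind of guarantee the offline algorithm gives. With comparable query budgets, it is $\Theta(\sqrt{nT})$ for a deterministic guarantee, $\tilde\Theta(n\sqrt T)$ for a constant-probability guarantee, and $\tilde\Theta((nT)^{2/3})$ for a guarantee in expectation. We also determine how these rates fall as the online budget grows. All bounds are unconditional.

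## 1 Introduction

This paper is about the regret that an online algorithm must pay to keep the approximation ratio of an offline algorithm.

**Online USM.** In online unconstrained submodular maximization (USM), an algorithm picks a set $S^t\subseteq[n]$ in each of $T$ rounds. It then earns $f^t(S^t)$ for a submodular function $f^t:2^{[n]}\to[0,1]$ chosen by an adversary. Its *$\alpha$-regret* is
$$\alpha\max_{S\subseteq[n]}\sum_{t=1}^T f^t(S)-\sum_{t=1}^T f^t(S^t).$$
Offline, the randomized double greedy algorithm has expected ratio $\frac12$ and uses $O(n)$ value queries (Buchbinder et al., 2015). Roughgarden and Wang (2018) turned it into an online algorithm with $O(n)$ queries per round and $\frac12$-regret $O(n\sqrt T)$. They presented this as one case of a broader question: when can offline guarantees be matched online?

**Restricted classes.** The ratio $\frac12$ cannot be improved by any constant on the class of all nonnegative submodular functions (Feige et al., 2011), but it can be on smaller classes. One would hope to replace $\frac12$ in the Roughgarden–Wang theorem by whatever ratio the class admits offline. Without a limit on queries, Multiplicative Weights has regret $O(\sqrt{nT})$, so there is no statistical obstacle.

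> *If a class of submodular functions has a query-efficient offline $\alpha$-approximation, does it have a query-efficient online algorithm with $\alpha$-regret $\mathrm{poly}(n)\sqrt T$?*

**The model.** A *class* is a finite set $\mathcal F$ of functions $2^{[n]}\to[0,1]$, known to the algorithms. A *$Q$-query offline algorithm* receives value oracles for any number of functions in $\mathcal F$. It queries each at most $Q$ times and outputs a set $S$. Let $\bar f$ be the average of the functions. We distinguish three types of $\alpha$-approximation.

- **Type D:** the algorithm is deterministic, and $\bar f(S)\ge\alpha\max\bar f$.
- **Type P:** $\bar f(S)\ge\alpha\max\bar f$ with probability at least $\frac12$.
- **Type E:** $\mathbb E\,\bar f(S)\ge\alpha\max\bar f$.

Type E is the usual notion for randomized approximation, and it is the guarantee that Roughgarden and Wang start from. A *$K$-query online algorithm* makes at most $K$ queries to $f^t$ after choosing $S^t$. We call $\lambda=K/Q$ its *overhead*.

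**Our results.** The answer to the question is negative.

> *For every $\alpha\in(\frac12,1)$, the best exponent of $T$ that can be guaranteed in general is $\frac23$.*

The table gives the optimal $\alpha$-regret on the worst class of each type. Each entry is capped at $T$, and $\tilde\Theta$ hides at most a factor $\sqrt{\log(KT)}$.

| Offline type | Overhead $\lambda\ge2$ | Constant overhead |
|---|---|---|
| D | $\Theta(\sqrt{nT})$ | $\Theta(\sqrt{nT})$ |
| P | $\tilde\Theta\big(\sqrt{nT}+n\sqrt{T/\lambda}\big)$ | $\tilde\Theta(n\sqrt T)$ |
| E | $\tilde\Theta\big(\sqrt{nT}+(nT)^{2/3}\lambda^{-1/3}\big)$ | $\tilde\Theta\big((nT)^{2/3}\big)$ |

The lower bounds (Theorem 3.1) are our main result. They hold when $Q$ is at least a large constant times $n$ and $KT\le2^{c\sqrt n}$, and they are robust in three ways.

- The adversary is oblivious.
- The online algorithm may see its rewards for free and spend its $KT$ queries on any functions that have already arrived.
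- The offline algorithm uses only an oracle for $\bar f$, and works on the whole convex hull of the class.

The matching upper bounds (Theorem 3.6) hold for every class and against adaptive adversaries. They bound queries only, not running time. Our hard classes are artificial and depend on $n,T,Q,K$. In particular, we do not settle the question of Roughgarden and Wang of whether some natural problem has different offline and online ratios in polynomial time.

### 1.1 Related Work

Feige et al. (2011) proved the $\frac12$ barrier for USM by hiding a partition inside the cut function of a complete graph. Buchbinder et al. (2015) matched it, and Buchbinder and Feldman (2016) did so deterministically. Harvey et al. (2020) improved the online bound of Roughgarden and Wang to $O(\sqrt{nT})$.

Ratio-preserving conversions with $\sqrt T$ regret are known under structural assumptions. Kakade et al. (2009) treat linear objectives, Niazadeh et al. (2021) treat a family of greedy algorithms, and Pedramfar and Aggarwal (2024) treat objectives with a linear upper bound on the approximation gap. Our lower bound shows that some structure beyond submodularity and convexity of the class is needed for this rate. Upper bounds of order $T^{2/3}$ are common under bandit feedback (Niazadeh et al., 2021; Quinn and Aggarwal, 2026). Our lower bound holds with polynomially many exact values per round.

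Hazan and Koren (2016) ruled out efficient general reductions to an optimization oracle, and Attias et al. (2026) trade regret against the number of calls to such an oracle. Pedramfar et al. (2026) give an offline–online separation for polynomial-time algorithms on a class of continuous losses. Our setting differs in that the offline algorithm must pay for its own value queries and computation is free. We know of no earlier lower bound with exponent above $\frac12$ in this setting.

Several of our tools are borrowed. The embedding in Section 2 combines the function of Feige et al. with the idea of multi-peak submodular functions (Dobzinski and Vondrák, 2013). Section 3 uses the secret sharing of Shamir (1979), and data that helps only in one direction of time appears in Blum (1994). The upper bound follows the information-ratio and exploration-by-optimization method (Russo and Van Roy, 2016; Lattimore and György, 2021), in the Hellinger form of Foster et al. (2022). It also uses an inequality of Jayram (2009), in the manner of Braverman et al. (2016).

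### 1.2 Our Techniques

The lower bound has two stages. The first embeds an abstract game into submodular functions. A hidden peak is calibrated so that an $\alpha$-approximation amounts to beating a trivial baseline by a margin $\delta$.

The second stage designs a game in which this margin is available only in hindsight. Suppose the offline input is concentrated on at most $m\approx n/\delta^2$ functions. Then the offline algorithm gains $\delta$ by overfitting their noise.

Otherwise, it plays a lottery. A query to one function reveals a *ticket* with a tiny probability $\varepsilon$, and a ticket has constant value on all earlier functions. An algorithm of type E needs to win only with probability about $\delta$. So we can take $Qm\varepsilon\approx\delta$, that is, $\varepsilon\approx\delta^3/(nQ)$.

An online algorithm cannot overfit future noise, and its tickets are worthless in future rounds. Tickets are also shares of the hidden peak, but about $n/\log(KT)$ of them are needed to locate it. The algorithm therefore loses $\Omega(\delta)$ per round as long as $KT\varepsilon\ll n/\log(KT)$. Solving for $\delta$ gives the exponent $\frac23$.

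The main difficulty is that the offline algorithm must succeed on every mixture, including mixtures chosen to cancel the noise or to jam the lottery.

### 1.3 Organization

Section 2 gives the embedding and derives the $\sqrt{nT}$ bound from it. Section 3 proves the main theorem, with one probabilistic lemma deferred to Appendix A. Appendix B proves the matching upper bounds.

## 2 A Framework for Hard Instances

In the lower bounds, $\alpha\in(\frac12,1)$ is fixed and constants may depend on it. We assume
$$Cn\le Q\le K\qquad\text{and}\qquad KT\le2^{c\sqrt n}\tag{1}$$
for a large constant $C$ and a small constant $c>0$. This forces $n$ to be large. We take $n$ even, ignoring one element if necessary.

An *evaluation* is a play or a query by the online algorithm. There are at most $J=(K+1)T$ evaluations. Our adversaries draw the whole sequence from a fixed distribution, so we may assume that the online algorithm is deterministic.

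### 2.1 Secret Games

A *secret game* has finite sets of *moves*, *secrets* and *cards*. Each card $\omega$ has a secret $s_\omega$, a *target* $h_\omega\in[-1,1]$, and a *payoff* $g_\omega(a)\in[-1,1]$ for each move $a$. We will turn each card into a submodular function.

Let $\beta=(1/\alpha-1)/4$, so that $0<\beta<\frac14$ and $\alpha(\frac14+\beta)=\frac14$. Choose constants $\rho\in(0,\frac12]$ and $\kappa\in(0,\beta/34]$ with
$$\frac{4(\beta+2\kappa)}{(1-\rho)^2}+64\kappa\le1.\tag{2}$$

We use *codewords* $\sigma\in\{\pm1\}^n$ whose coordinates sum to zero and whose pairwise inner products are at most $\rho^2n/2$. By Hoeffding's inequality, choosing vectors of the form $(v,-v)$ greedily gives at least $e^{\rho^4n/16}$ of them. Fix an integer $d=\Theta(n)$ with $16^d\le e^{\rho^4n/16}$. Given a game with at most $16^d$ moves and secrets in total, we identify these with distinct codewords.

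Let $S_\sigma=\{i:\sigma_i=1\}$, and define
$$\operatorname{cor}_\sigma(S)=\frac2n\sum_{i\in S}\sigma_i,\qquad \psi_{\sigma,\theta}(S)=\left(\frac{(\operatorname{cor}_\sigma(S)-\theta)^+}{1-\theta}\right)^2.$$
If $x\in\{\pm1\}^n$ is the sign vector of $S$, then $\operatorname{cor}_\sigma(S)=\langle x,\sigma\rangle/n$. Hence distinct codewords satisfy
$$\operatorname{cor}_\sigma(S)+\operatorname{cor}_{\sigma'}(S)\le\frac{\|\sigma+\sigma'\|_1}{n}=1+\frac{\langle\sigma,\sigma'\rangle}{n}\le\frac54.\tag{3}$$

We say that $S$ *selects* a move $a$ if $\operatorname{cor}_a(S)>\frac34$, and *touches* a secret $s$ if $\operatorname{cor}_s(S)>\rho$. By (3), a set selects at most one move. It touches at most $2/\rho^2$ secrets: if it touches $j$ of them, Cauchy–Schwarz applied to $x$ and their sum gives $j^2\rho^2\le j+j^2\rho^2/2$.

The function of card $\omega$ is
$$f_\omega(S)=\frac{|S|(n-|S|)}{n^2}+\Big(\beta+\frac{\kappa h_\omega}{\alpha}\Big)\psi_{s_\omega,\rho}(S)+\kappa\sum_a g_\omega(a)\,\psi_{a,3/4}(S).\tag{4}$$
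We call the middle term the *peak*. For a distribution $w$ over cards, $f_w$ and $g_w$ denote the weighted averages, and $w(s)$ denotes the weight of the cards with secret $s$.

**Theorem 2.1.** *The functions (4) have the following properties.*

1. *Each $f_\omega$ is submodular and takes values in $[0,1]$.*
2. *For each move $a$, $f_\omega(S_a)=\frac14+\kappa g_\omega(a)$. Also, $\alpha f_\omega(S_{s_\omega})=\frac14+\kappa h_\omega$.*
3. *For each distribution $w$,*
$$\alpha\max_Sf_w(S)\le\frac14+\kappa\max_s\Big(\sum_{\omega:\,s_\omega=s}w_\omega h_\omega-8(1-w(s))\Big)^+.$$

*Proof.* For part 1, consider the second difference $f(S+i+j)-f(S+i)-f(S+j)+f(S)$, where $i,j\notin S$ are distinct. For the first term of (4) it equals $-2/n^2$. Adding an element changes a correlation by $2/n$, so for $\psi_{\sigma,\theta}$ its absolute value is at most $8/(n^2(1-\theta)^2)$.

Correlations vary by at most $4/n\le\frac14$ over these four sets. By (3), at most one move is selected by any of them. The coefficient of the peak lies in $[0,\beta+2\kappa]$. By (2), the second difference of $f_\omega$ is therefore nonpositive, which proves submodularity.

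The last term of (4) is nonzero only if $S$ selects a move. In that case $3n/8<|S|<5n/8$, and the first term exceeds $15/64>\kappa$. So $f_\omega\ge0$, even with its peak deleted. By (2), $f_\omega\le\frac14+\frac14+\frac1{64}$.

Part 2 holds because at $S_\sigma$ the codeword $\sigma$ has correlation $1$ and every other codeword has correlation at most $\rho^2/2$.

For part 3, note that $\psi_{s,\rho}\le(\operatorname{cor}_s^+)^2$. If $S$ selects a move, then every secret has correlation below $\frac12$. Hence
$$f_w(S)\le\tfrac14+\tfrac14(\beta+2\kappa)+\kappa\le\tfrac14+\beta,$$
and $\alpha f_w(S)\le\frac14$. Otherwise, let $s$ be the secret most correlated with $S$. By (3), all others have correlation at most $\frac58$. Therefore
$$\begin{aligned}f_w(S)&\le\frac14+\beta w(s)+\frac\kappa\alpha\sum_{\omega:\,s_\omega=s}w_\omega h_\omega+\frac{\beta+2\kappa}2(1-w(s))\\&=\frac14+\beta+\frac\kappa\alpha\sum_{\omega:\,s_\omega=s}w_\omega h_\omega-\Big(\frac\beta2-\kappa\Big)(1-w(s)).\end{aligned}$$
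Multiply by $\alpha$ and use $\alpha(\beta/2-\kappa)\ge8\kappa$. ∎

The average of an offline input is $f_w$ for some $w$. By part 2, one query to this average reveals $g_w(a)$ for any desired move $a$. We may thus describe offline algorithms as querying and outputting moves.

### 2.2 A First Lower Bound

The next lemma measures how much can be gained by overfitting noise.

**Lemma 2.2.** *Let the vectors $v_\omega$ be independent and uniform in $\{\pm e_1,\dots,\pm e_d\}$. Let $m\ge d$, and let $w$ be a distribution whose entries of size at least $1/m$ have total weight at least $\frac12$. Then*
$$\Pr\Big[\Big\|\sum_\omega w_\omega v_\omega\Big\|_1\ge\frac1{14}\sqrt{d/m}\Big]\ge\frac1{24}.$$

*Proof.* Let $A=\{\omega:w_\omega\ge1/m\}$, so $|A|\le m$. For $\omega\in A$, let $N_\omega$ count the members of $A$ whose vector lies on the same axis as $v_\omega$. Then $\mathbb EN_\omega\le1+m/d\le2m/d$. With probability at least $\frac12$, the $w$-weighted average of $N_\omega$ over $A$ is at most $4m/d$. Condition on axes for which this holds, leaving the signs random.

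Let $\Sigma$ be the sum of the standard deviations of the $d$ coordinates of $\sum w_\omega v_\omega$. Cauchy–Schwarz on each axis, followed by Jensen's inequality, gives
$$\Sigma\ge\sum_{\omega\in A}\frac{w_\omega}{\sqrt{N_\omega}}\ge\frac14\sqrt{d/m}.$$
Let $Z=\|\sum w_\omega v_\omega\|_1$. Khintchine's inequality gives $\mathbb EZ\ge\Sigma/\sqrt3$, and Minkowski's gives $\mathbb EZ^2\le\Sigma^2$. By Paley–Zygmund, $Z\ge\Sigma/(2\sqrt3)$ with probability at least $\frac1{12}$. Finally, $8\sqrt3<14$. ∎

**Corollary 2.3.** *Under (1), some class of submodular functions has a $Q$-query $\alpha$-approximation of type D and forces expected $\alpha$-regret $\Omega(\min\{T,\sqrt{nT}\})$ on every $K$-query online algorithm.*

*Proof.* The moves are the vectors $y\in\{-1,0,1\}^d$. The secrets are the pairs $(x,u)\in\{\pm1\}^d\times\{0,1\}^d$. A card consists of a secret $(x,u)$ and a vector $v\in\{\pm e_1,\dots,\pm e_d\}$. Its payoff is $\langle y,v\rangle$ and its target is $\langle x,v\rangle$.

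Given $w$, the offline algorithm reads $\bar v=\sum w_\omega v_\omega$ with $d$ queries and outputs $\operatorname{sign}(\bar v)$, for payoff $\|\bar v\|_1$. For $s=(x,u)$, the sum in Theorem 2.1(3) is at most $\langle x,\bar v\rangle+1-w(s)$. So $\alpha\max f_w\le\frac14+\kappa\|\bar v\|_1$, and the output is an $\alpha$-approximation.

The adversary draws $v^1,\dots,v^T$ and $u$ independently and uniformly. It sets $x=\operatorname{sign}(\sum_tv^t)$, breaking ties arbitrarily, and presents the cards $(x,u,v^t)$. Apply Theorem 2.1(2) and Lemma 2.2 with $m=\max\{T,d\}$. In expectation, $\alpha$ times the hindsight optimum is at least
$$\frac T4+\frac\kappa{336}\min\{T,\sqrt{dT}\}.$$

Now run the online algorithm with the peaks deleted. Each $v^t$ is fresh and has mean zero, so the expected reward is at most $T/4$. This run is independent of $u$. It therefore touches $(x,u)$ with probability at most $J(2/\rho^2)2^{-d}$, and otherwise it agrees with the true run. By (1), the true expected reward is at most $T/4+2^{-\Omega(n)}$. ∎

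## 3 A Tight Lower Bound

**Theorem 3.1.** *Fix $\alpha\in(\frac12,1)$ and assume (1). Let $\lambda=K/Q$ and $\ell=\log_2(KT)$. For each of the three types, there is a class of submodular functions $2^{[n]}\to[0,1]$ with a $Q$-query $\alpha$-approximation of that type, on which every $K$-query online algorithm has expected $\alpha$-regret $\Omega(\min\{T,R\})$ on some fixed sequence. Here*
$$R=\begin{cases}\sqrt{nT}&\text{for type D},\\ \sqrt{nT}+n\sqrt{T/(\lambda\ell)}&\text{for type P},\\ \sqrt{nT}+\big(n^2T^2/(\lambda\ell)\big)^{1/3}&\text{for type E}.\end{cases}$$

An algorithm of type D is also of types P and E, so Corollary 2.3 supplies the term $\sqrt{nT}$. The other two terms come from one game with two settings of its parameters.

### 3.1 The Lottery Game

Set
$$k=\lceil2\log_2J\rceil,\qquad L=\lfloor d/k\rfloor,\qquad q=\lfloor Q/256\rfloor.$$
By (1), $L\ge k$ and $2k+1\le d$. For a margin $\delta\in(0,2^{-10}]$, define
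$$p=\begin{cases}1/4&\text{for type P},\\256\delta&\text{for type E},\end{cases}\qquad m=\frac d{(2^{10}\delta)^2},\qquad\varepsilon=\frac p{qm}.$$
Note that $m\ge d$ and $m\varepsilon\le p\le\frac14$. We take the largest $\delta$ for which
$$J\varepsilon\le L/8,\qquad\text{equivalently}\qquad p\delta^2\le\frac{qdL}{2^{23}J}=\Theta\Big(\frac{n^2}{\lambda T\ell}\Big).\tag{5}$$
In particular $\delta\ge2^{-12}J^{-1/2}$, so $m$ and $1/\varepsilon$ are at most $\mathrm{poly}(J)$.

Let $\mathbb F$ be the field with $2^k$ elements, and identify the rounds $1,\dots,T$ with distinct elements of $\mathbb F$. The secrets are the polynomials $s$ over $\mathbb F$ of degree less than $L$. A card is a triple $\omega=(s,t,z)$ consisting of a secret, a round, and a label $z\in[M]$, with $M$ chosen below. Its target is $\delta$. Its *message* is the $2k$-bit string $(t,s(t))$.

The game uses a fixed table with one row per card and $2^d$ columns. The cell in row $\omega$ and column $r$ holds a vector $v_{\omega r}\in\{\pm e_1,\dots,\pm e_d\}$ and a *flag* $F_{\omega r}\in\{0,1\}$. There are three kinds of moves, with the following payoffs on $\omega=(s,t,z)$.

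- A **bet** $(r,y)$, with $y\in\{-1,0,1\}^d$, pays $\langle y,v_{\omega r}\rangle$.
- A **probe** $(r,u)$, with $u$ a string of at most $2k$ bits, pays $-1$ if $F_{\omega r}=1$ and $u$ is a prefix of the message. Otherwise it pays $0$.
- A **ticket** $(t',b)\in[T]\times\mathbb F$ pays $1$ if $t\le t'$ and $s(t')=b$. Otherwise it pays $0$.

There are at most $2^d$ secrets, $6^d$ bets, $4^d$ probes and $2^d$ tickets, so Theorem 2.1 applies.

The table must look random along its rows to the online algorithm, and along its columns to the offline algorithm. Call a collection of cells *ideal* if all its vectors and flags are independent, the vectors are uniform, and each flag is $1$ with probability $\varepsilon$. For weights $w$ and a column $(v_\omega,F_\omega)_\omega$, define
$$\Gamma_1=\min\Big\{1,\Big(28\sqrt{m/d}\,\Big\|\sum_\omega w_\omega v_\omega\Big\|_1-1\Big)^+\Big\},\qquad\Gamma_2=1-\exp\Big(-m\sum_\omega w_\omega F_\omega\Big).$$
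Let $\zeta=\min\{m\varepsilon/100,\ \kappa\delta/(10T)\}$.

**Lemma 3.2.** *There are an integer $M$ and a table with the following properties.*

*(a) Fix $s$, $t$, at most $J$ columns, and any contents for these columns. For uniform $z$, the probability that row $(s,t,z)$ has these contents is at least $1-\zeta$ times the probability for an ideal row.*

*(b) For every nonnegative $w$ of total weight at most $1$, and for $i=1,2$, the mean of $\Gamma_i$ on a uniformly random column is within $\zeta$ of its mean on an ideal column.*

The proof is in Appendix A. We fix such a table.

### 3.2 The Offline Algorithm

> **Algorithm 1: Bet or Draw.** The input is an oracle for $g_w$.
>
> 1. Pick a uniform column $r$. Read $\bar v=\sum_\omega w_\omega v_{\omega r}$ using $d$ bets. Make the bet $(r,\operatorname{sign}\bar v)$ a candidate.
> 2. Repeat at most $q$ times. Pick a uniform column $r$, and read $W_r=\sum_\omega w_\omega F_{\omega r}$ using the empty probe. With probability $1-e^{-mW_r}$, accept $r$ and leave the loop.
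> 3. If a column $r$ was accepted, sample the message of a card drawn with probabilities $w_\omega F_{\omega r}/W_r$. Make this message, read as a ticket, a candidate.
> 4. Output the candidate with the largest payoff.

Probes reveal the flagged weight of every prefix, so step 3 can sample one bit at a time with $2k$ queries. A run makes at most $d+q+2k+1\le2q$ queries, and $128$ runs make at most $Q$. The output always has nonnegative payoff, because the bet pays $\|\bar v\|_1$.

**Lemma 3.3.** *If $p=256\delta$, then Algorithm 1 is an $\alpha$-approximation of type E. If $p=\frac14$, then the best of $128$ independent runs is an $\alpha$-approximation of type P.*

*Proof.* If every secret has weight at most $\frac78$, Theorem 2.1(3) gives $\alpha\max f_w\le\frac14$, and any nonnegative payoff suffices. So suppose that $w(s)>\frac78$ for some $s$. Since $\alpha\max f_w\le\frac14+\kappa\delta$, we need payoff $\delta$. Call a card *heavy* if $w_\omega\ge1/m$.

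*Case 1: the heavy cards have weight at least $\frac12$.* By Lemma 2.2, $\Gamma_1=1$ on an ideal column with probability at least $\frac1{24}$. By Lemma 3.2(b), $\Gamma_1>0$ on at least a $\frac1{24}-\zeta\ge\frac1{32}$ fraction of the actual columns. On such a column the bet pays more than $\sqrt{d/m}/28\ge32\delta$.

*Case 2: the heavy cards have weight less than $\frac12$.* Let $t^*$ be the first round such that the cards with secret $s$ and round at most $t^*$ have weight at least $\frac18$. Call a card *useful* if it has secret $s$, has round at least $t^*$, and is not heavy. The useful cards have weight at least $\frac78-\frac18-\frac12=\frac14$. The message of a useful card is a ticket whose payoff under $w$ is at least $\frac18$.

Write $W_r=G_r+B_r$, where $G_r$ is the contribution of the useful cards, and let $\varphi(x)=1-e^{-mx}$. One iteration of step 2 accepts with probability $p_{\rm acc}=\mathbb E_r\varphi(W_r)$. It accepts and leads to a useful card with probability
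$$p_{\rm use}=\mathbb E_r\big[\varphi(W_r)G_r/W_r\big]\ge\mathbb E_r\varphi(W_r)-\mathbb E_r\varphi(B_r),$$
where $0/0=0$. The inequality holds because concavity gives $\varphi(B_r)\ge\varphi(W_r)B_r/W_r$.

On an ideal column, $\mathbb E\varphi(W)\le m\varepsilon$, and $G$ and $B$ are independent. Jensen's inequality gives $\mathbb Ee^{-mB}\ge e^{-m\varepsilon}$. Useful cards have $mw_\omega<1$, and $1-e^{-x}\ge x/2$ on $[0,1]$, so
$$\mathbb Ee^{-mG}=\prod_{\omega\text{ useful}}\big(1-\varepsilon(1-e^{-mw_\omega})\big)\le e^{-m\varepsilon/8}.$$
Since $m\varepsilon\le\frac14$, we get
$$\mathbb E[\varphi(W)-\varphi(B)]=\mathbb Ee^{-mB}\cdot\big(1-\mathbb Ee^{-mG}\big)\ge e^{-m\varepsilon}\big(1-e^{-m\varepsilon/8}\big)\ge\frac{m\varepsilon}{12}.$$

Both $\varphi(W_r)$ and $\varphi(B_r)$ are statistics of the form $\Gamma_2$. Lemma 3.2(b) therefore gives $p_{\rm acc}\le2m\varepsilon$ and $p_{\rm use}\ge m\varepsilon/12-2\zeta\ge m\varepsilon/16$. Each iteration is reached with probability at least $1-qp_{\rm acc}\ge1-2p\ge\frac12$. So a useful card is drawn with probability at least $qp_{\rm use}/2\ge p/32$.

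In summary, a run earns at least $32\delta$ with probability at least $\frac1{32}$ in Case 1, and at least $\frac18$ with probability at least $p/32$ in Case 2. If $p=256\delta$, its expected payoff is at least $\delta$ in both cases. If $p=\frac14$, it earns $\delta$ with probability at least $\frac1{128}$, and $128$ runs succeed with probability at least $1-1/e$. ∎

### 3.3 The Online Adversary

**Lemma 3.4.** *In the lottery game, every $K$-query online algorithm has expected $\alpha$-regret at least $\kappa\delta T/2$ on some fixed sequence.*

*Proof.* The adversary draws a uniform secret $s$ and independent uniform labels $z^1,\dots,z^T$. In round $t$ it presents the card $(s,t,z^t)$. By Theorem 2.1(2), $\alpha$ times the hindsight optimum is at least $T/4+\kappa\delta T$. We bound the algorithm's reward by modifying the experiment twice.

In the *ideal experiment*, the $T$ rows are replaced by ideal rows, independent of each other and of $s$. An evaluation selects at most one move, so it reads at most one cell. For fixed $s$, a run is thus determined by the contents of the at most $J$ cells it reads. By Lemma 3.2(a), the true probability of each run is at least $(1-\zeta)^T$ times its ideal probability. The two distributions of runs are within total variation distance $T\zeta\le\kappa\delta/10$.

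Call round $t$ *open* once an evaluation of $f^t$ has read a flagged cell. The *blind experiment* is the ideal one with two changes: the peaks are deleted, and a ticket $(t',b)$ pays $0$ unless round $t'$ is open.

In the blind experiment, the expected reward is at most $\frac14$ per round. Indeed, $S^t$ is chosen before row $t$ is read and before any round $t'\ge t$ is open. So a bet has mean zero, a probe pays at most zero, and every ticket pays zero.

It remains to compare the blind and ideal experiments. Each newly read cell is flagged with probability $\varepsilon$, independently of the past. By (5), the probability that $L$ rounds ever become open is at most
$$\binom JL\varepsilon^L\le(e/8)^L\le2^{-k}.$$

The blind answers depend on $s$ only through its values at open rounds. Given these values and the cells read so far, $s$ is uniform among the polynomials that take these values. While fewer than $L$ rounds are open, there are at least $2^k$ such polynomials, and $s(t')$ is uniform for every round $t'$ that is not open.

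The next blind answer differs from the ideal one only if the set touches $s$ or selects a correct ticket for a round that is not open. This has probability at most $(2/\rho^2+1)2^{-k}$. Since $2^{-k}\le J^{-2}$, the two experiments differ with probability $O(1/J)$.

Rewards lie in $[0,1]$ in all three experiments. The true expected reward is therefore at most
$$\frac T4+T\Big(\frac{\kappa\delta}{10}+O(1/J)\Big)\le\frac T4+\frac{\kappa\delta T}2,$$
because $\delta\ge2^{-12}J^{-1/2}$ and $J\ge n$ is large. ∎

*Proof of Theorem 3.1.* By (5), $\delta=\Theta(\min\{1,(n^2/(\lambda T\ell))^{1/2}\})$ for type P, and $\delta=\Theta(\min\{1,(n^2/(\lambda T\ell))^{1/3}\})$ for type E. Lemmas 3.3 and 3.4 give a class with regret $\Omega(\delta T)$. Take this class or the class of Corollary 2.3, whichever gives the larger bound. ∎

**Corollary 3.5.** *For every $\alpha\in(\frac12,1)$ and all large $n$, some convex set of submodular functions $2^{[n]}\to[0,1]$ has an $O(n)$-query algorithm of expected ratio $\alpha$, while at horizon $T=\lceil2^{n^{1/3}}\rceil$ every online algorithm with $\mathrm{poly}(n)$ queries per round has worst-case expected $\alpha$-regret at least $T^{2/3-o(1)}$.*

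*Proof.* Take the convex hull of the type E class with $Q=\lceil Cn\rceil$ and $K=\lceil2^{n^{1/4}}\rceil$. Our offline algorithms work for every mixture $w$, and $\lambda\ell=T^{o(1)}$. ∎

Thus no bound $\mathrm{poly}(n)\,T^\gamma$ with $\gamma<\frac23$ holds in general. The next theorem, proved in Appendix B, shows that Theorem 3.1 is tight apart from $\ell$.

**Theorem 3.6.** *Let $\alpha\in(0,1]$, and let $\mathcal F$ be any class with a $Q$-query $\alpha$-approximation. For every $K\ge Q+1$, some $K$-query online algorithm has expected $\alpha$-regret $O(R)$ against adaptive adversaries, where $R$ is as in Theorem 3.1 with $\ell$ replaced by $1$.*

The range of $\alpha$ in Corollary 3.5 is also the largest possible. For $\alpha\le\frac12$, the Roughgarden–Wang algorithm applies to every submodular class. For $\alpha=1$, an algorithm of type E is almost surely exact. Its coins can then be fixed, and Theorem 3.6 gives regret $O(\sqrt{nT})$.

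## A Proof of Lemma 3.2

We fill the whole table with ideal cells and show that each property fails with probability at most $\frac14$. Recall that $d$, $T$, $m$, $1/\varepsilon$ and $1/\zeta$ are all at most $\mathrm{poly}(J)$.

**Property (a).** There are at most $N_1=2^dT(4d2^d+1)^J$ choices of $s$, $t$, columns and contents. Each choice has ideal probability at least $\pi_0=(\varepsilon/(2d))^J$. By Hoeffding's inequality over the $M$ labels, it violates (a) with probability at most $\exp(-2M\zeta^2\pi_0^2)$. So $M=\lceil\ln(4N_1)/(\zeta\pi_0)^2\rceil$ suffices. With this choice, the number of cards is $\exp(\mathrm{poly}(J))$.

**Property (b).** We reduce to finitely many weight vectors by Maurey's sampling argument. Both statistics are $28m$-Lipschitz functions, in Euclidean norm, of the vector $\sum_\omega w_\omega(v_\omega,F_\omega)$.

Given $w$, put any missing weight on a dummy card whose cells are zero. Let $w'$ be the empirical distribution of $N$ independent draws from $w$. On any fixed column, replacing $w$ by $w'$ moves the vector by at most $\sqrt{2/N}$ in expectation. Take $N=\lceil32(28m/\zeta)^2\rceil$. Then for every table and each statistic, some $w'$ changes the actual mean and the ideal mean by at most $\zeta/2$ in total.

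It thus suffices to have error at most $\zeta/2$ for all empirical distributions of $N$ cards. There are $\exp(\mathrm{poly}(J))$ of these. The $2^d$ columns are independent, so by Hoeffding's inequality each fails, for a given statistic, with probability at most $2\exp(-2^d\zeta^2/2)$. By (1), $2^d$ exceeds any fixed polynomial in $J$ once $n$ is large. A union bound finishes the proof. ∎

## B Matching Upper Bounds

**Reminder of Theorem 3.6.** *With $K\ge Q+1$ queries per round, one can achieve $\alpha$-regret $O(\sqrt{nT})$ for type D, $O(\sqrt{nT}+n\sqrt{T/\lambda})$ for type P, and $O(\sqrt{nT}+(n^2T^2/\lambda)^{1/3})$ for type E.*

We first show that, under any prior, a large gap to the benchmark implies that some $K$ queries are informative about the benchmark set. The minimax theorem then turns this into an online algorithm.

### B.1 Preliminaries

Write $H^2(P,P')=\frac12\|\sqrt P-\sqrt{P'}\|_2^2=1-\sum_x\sqrt{P(x)P'(x)}$ for the squared Hellinger distance. It is jointly convex and obeys the data processing inequality, and $\mathrm{TV}\le\sqrt2H$. For a variable $X\in[0,1]$, the triangle inequality for the vectors $\sqrt{XP}$ and $\sqrt{XP'}$ gives
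$$\big|\sqrt{\mathbb E_PX}-\sqrt{\mathbb E_{P'}X}\big|\le\sqrt2H(P,P').\tag{6}$$

The following inequality is due to Jayram (2009). We include its short proof.

**Lemma B.1.** *Let a deterministic procedure query $m$ independent functions, where $m$ is a power of two. Let $\Pi_A$ be the law of its transcript when the functions indexed by $A$ have law $P'$ and the others have law $P$. Then*
$$H^2(\Pi_\emptyset,\Pi_{[m]})\le4\sum_{j=1}^mH^2(\Pi_\emptyset,\Pi_{\{j\}}).$$

*Proof.* The probability of a transcript is a product with one factor per function. For disjoint $A$ and $B$, this gives $\Pi_A\Pi_B=\Pi_\emptyset\Pi_{A\cup B}$ pointwise, so $H^2(\Pi_\emptyset,\Pi_{A\cup B})=H^2(\Pi_A,\Pi_B)$.

For a partition into blocks $A_1,\dots,A_b$, the Euclidean inequality $\sum_{i<j}\|u_i-u_j\|^2\le b\sum_i\|u_i\|^2$ gives
$$\sum_{i<j}H^2(\Pi_{A_i},\Pi_{A_j})\le b\sum_iH^2(\Pi_\emptyset,\Pi_{A_i}).$$
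A random perfect matching of the blocks contains each pair with probability $1/(b-1)$. So the blocks can be merged in pairs while multiplying $\sum_iH^2(\Pi_\emptyset,\Pi_{A_i})$ by at most $b/(b-1)$. Start from singletons and repeat. The total factor is at most $2\cdot\frac43\cdot\frac87\cdots<4$. ∎

### B.2 A Large Gap Implies Information

A *tree* $\tau$ is a deterministic adaptive strategy for querying one function. Write $\tau(f)$ for the leaf it reaches, and $\tau P$ for the law of this leaf when $f\sim P$.

Fix a prior on pairs $(O,f)\in2^{[n]}\times\mathcal F$. Let $P$ be the law of $f$, and let $P_o$ be its law given $O=o$. Define
$$V=\max_S\mathbb E_Pf(S),\qquad I(\tau)=\mathbb E_OH^2(\tau P_O,\tau P),\qquad I=\max_{\operatorname{depth}(\tau)\le K}I(\tau).$$
If $\bar f$ is the average of $m$ independent draws from $P$, the sub-Gaussian maximal inequality gives
$$\mathbb E\max_S(\bar f(S)-V)^+\le\sqrt{\ln(2^n+1)/(2m)}\le\sqrt{n/m}.\tag{7}$$

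The next lemma is where the overhead is used.

**Lemma B.2.** *There are distributions $P'_o$ on $\mathcal F$ such that $\mathbb E_O\mathrm{TV}(P'_O,P_O)\le\sqrt{2I}$, and $\mathbb E_OH^2(\tau P'_O,\tau P)\le4I/\lambda$ for every tree $\tau$ of depth at most $Q+1$.*

*Proof.* Let $\lambda'=\lfloor K/(Q+1)\rfloor\ge\lambda/4$. Start from the empty tree. As long as appending some tree of depth at most $Q+1$ at all leaves raises $I(\cdot)$ by more than $I/\lambda'$, append it. By the definition of $I$, this happens fewer than $\lambda'$ times. Let $\tau_0$ be the final tree.

For each leaf $y$ of $\tau_0$, put $a_o(y)=\min\{P_o(y),P(y)\}$, and define
$$P'_o=\sum_y\Big[a_o(y)P_o(\cdot\mid y)+\big(P(y)-a_o(y)\big)P(\cdot\mid y)\Big].$$
Then $\mathrm{TV}(P'_o,P_o)\le1-\sum_ya_o(y)=\mathrm{TV}(\tau_0P_o,\tau_0P)$, whose mean is at most $\sqrt{2I}$. Joint convexity and $a_o(y)\le\sqrt{P_o(y)P(y)}$ give
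$$H^2(\tau P'_o,\tau P)\le\sum_y\sqrt{P_o(y)P(y)}\;H^2\big(\tau P_o(\cdot\mid y),\tau P(\cdot\mid y)\big).$$
The mean of the right side over $o$ is exactly the increase in $I(\cdot)$ from appending $\tau$ to $\tau_0$. This is at most $I/\lambda'$. ∎

**Lemma B.3.** *For every prior, $\alpha\mathbb Ef(O)-V\le\sqrt{2I}+O(\Xi)$, where $\Xi=0$ for type D, $\Xi=(nI/\lambda)^{1/2}$ for type P, and $\Xi=(nI/\lambda)^{1/3}$ for type E.*

*Proof.* Make the offline algorithm finish by querying its output $S$ on every function, so that its transcript determines $\bar f(S)$. Once its coins and all other functions are fixed, it acts on a given function as a tree of depth at most $Q+1$.

*Type D.* Run the algorithm on independent draws $f_1,\dots,f_m$ from $P$. Let $U_j(o)$ be the largest value of $f(o)$ among the $f\in\mathcal F$ that agree with the answers given by $f_j$. Replacing every $f_j$ by such a maximizer leaves the transcript unchanged. Hence $\bar f(S)\ge\frac\alpha m\sum_jU_j(o)$ for every $o$.

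Given the other functions, $U_j(o)$ is a $[0,1]$-valued function of a leaf $\tau(f_j)$, and it is always at least $f_j(o)$. Its conditional mean is therefore at least $\mathbb E_{P_o}f(o)-\mathrm{TV}(\tau P_o,\tau P)$. Averaging over $o$ and using (7) gives
$$V+\sqrt{n/m}\ge\alpha\mathbb Ef(O)-\sqrt{2I}.$$
Now let $m\to\infty$.

*Types P and E.* Take $P'_o$ from Lemma B.2, and let $\gamma(o)=\alpha\mathbb E_{P'_o}f(o)-V$. It suffices to prove $\mathbb E\gamma(O)\le O(\Xi)$.

Fix $x\in(0,1]$ and a power of two $m\in[256n/x^2,512n/x^2)$. Compare the algorithm's transcript, coins included, on $m$ draws from $P'_o$ and on $m$ draws from $P$. Let $D(o)$ be the squared Hellinger distance between the two laws. Condition on the coins and apply Lemma B.1. In the $j$th term, condition also on the other functions. This leaves a random tree whose law does not depend on $o$, so Lemma B.2 gives
$$\mathbb ED(O)\le16mI/\lambda=O\big(nI/(\lambda x^2)\big).\tag{8}$$

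Let $X=(\bar f(S)-V)^+$. On draws from $P$, (7) gives $\mathbb EX\le x/16$, and so $\Pr[X\ge x/2]\le\frac18$. Suppose that $\gamma(o)\ge x$, and consider draws from $P'_o$.

- For type E, we have $\mathbb EX\ge\gamma(o)\ge x$. Then (6) gives $D(o)\ge x/4$.
- For type P, Chebyshev's inequality shows that $\bar f(o)$ falls more than $x/2$ below its mean with probability at most $\frac1{256}$. Hence $\Pr[X\ge x/2]\ge0.49$. Applying (6) to the indicator of this event gives $D(o)\ge\frac1{20}$.

By (8) and Markov's inequality, $\Pr[\gamma(O)\ge x]$ is $O(nI/(\lambda x^2))$ for type P and $O(nI/(\lambda x^3))$ for type E. Cap these bounds at $1$ and integrate over $x$ to obtain $\mathbb E\gamma(O)^+=O(\Xi)$. ∎

### B.3 The Online Algorithm

*Proof of Theorem 3.6.* Fix $\eta>0$. By Lemma B.3 and Young's inequality, every prior satisfies
$$\alpha\mathbb Ef(O)-V\le\frac I{4\eta}+\Delta,\tag{9}$$
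where $\Delta$ is $O(\eta)$ for type D, $O(\eta+n\eta/\lambda)$ for type P, and $O(\eta+\sqrt{n\eta/\lambda})$ for type E.

The algorithm maintains a distribution $\mu$ of full support on $2^{[n]}$, initially uniform. A *plan* consists of a set $S$ to play, a tree $\tau$ of depth at most $K$, and a new distribution $\mu_y\ge\mu/2$ for each leaf $y$. Its loss against a pair $(o,f)$ is
$$\eta\big(\alpha f(o)-f(S)\big)+\frac{\mu(o)}{\mu_{\tau(f)}(o)}.$$

Against a given prior, choose $S$ attaining $V$ and $\tau$ attaining $I$. Let $\nu$ be the law of $O$, let $\nu_y$ be its law given the leaf $y$, and set $\mu_y=(\mu+\nu_y)/2$. At leaves of probability zero, set $\mu_y=\mu$. Comparing harmonic and geometric means,
$$\mathbb E\frac{\mu(O)}{\mu_{\tau(f)}(O)}=\mathbb E_y\sum_o\frac{2\mu(o)\nu_y(o)}{\mu(o)+\nu_y(o)}\le1-\mathbb E_yH^2(\nu_y,\mu).$$
The quantity $I$ is the squared Hellinger distance between the joint law of $(O,y)$ and the product of its marginals. By the triangle inequality and convexity,
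$$I=\mathbb E_yH^2(\nu_y,\nu)\le2\mathbb E_yH^2(\nu_y,\mu)+2H^2(\mu,\nu)\le4\mathbb E_yH^2(\nu_y,\mu).$$
Together with (9), this bounds the plan's expected loss by $1+\eta\Delta$.

There are finitely many pairs $(o,f)$, and the loss vectors of the plans form a compact set. By the minimax theorem, some distribution over plans has expected loss at most $1+\eta\Delta$ against every pair. In each round the algorithm draws a plan from this distribution and carries it out.

Let $\mu^t$ be the distribution after round $t$. Let $r^t(o)=\alpha f^t(o)-\mathbb Ef^t(S^t)$, with the expectation over the current plan only. Conditioned on the past and on $f^t$,
$$\mathbb E\frac{\mu^{t-1}(o)}{\mu^t(o)}\le1+\eta\Delta-\eta r^t(o)\le e^{\eta\Delta-\eta r^t(o)}.$$
So the potential
$$\Phi^t=\sum_o\frac{\exp\big(\eta\sum_{j\le t}r^j(o)\big)}{\mu^t(o)}$$
satisfies $\Phi^0=4^n$ and $\mathbb E\Phi^T\le4^ne^{\eta\Delta T}$, even against an adaptive adversary. By Jensen's inequality, the expected $\alpha$-regret is
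$$\mathbb E\max_o\sum_tr^t(o)\le\frac{n\ln4}\eta+\Delta T.$$
To finish, take $\eta=\sqrt{n/T}$ for type D, $\eta=\sqrt{n/(T(1+n/\lambda))}$ for type P, and $\eta=\min\{\sqrt{n/T},(n\lambda/T^2)^{1/3}\}$ for type E. ∎
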